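# A telescoping proof of stable block-sparse recovery with partially known support under the block p-RIP

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Wang, Wang and Xu proved an error bound for mixed $l_2/l_p$ minimisation ($0<p\le 1$) with $s$ known blocks, under the block restricted $p$-isometry condition $b\delta_{s+(a+1)K}+\delta_{aK}<b-1$, where $b>1$, $a\ge b^{2/(2-p)}$ and $aK$ is an integer. This note gives a short, self-contained proof of that bound, with the same hypothesis and the same constants. The usual partition of the error into groups, and the comparison between neighbouring groups, are replaced by one telescoping sum. The same sum shows that, for noiseless measurements of a signal with at most $K$ non-zero blocks outside the known set, $\delta_{s+(a+1)K}$ may be replaced by an average of constants of lower order.

## 1 Introduction

In compressed sensing, a signal $x\in\mathbb R^N$ has to be estimated from $y=\Phi x+e$, where $\Phi$ is an $M\times N$ matrix and $\|e\|_2\le\epsilon$. When $M<N$, this requires prior knowledge of $x$. Two kinds of such knowledge are combined here.

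The first is block structure. The coordinates are split into $m$ blocks $x[1],\dots,x[m]$, whose lengths may differ, and $x$ is block $k$-sparse if at most $k$ of them are non-zero. For a set $S$ of block indices, $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We write
$$\|x\|_{2,p}^p=\sum_{i=1}^m\|x[i]\|_2^p,\qquad 0<p\le1 .$$

The second is a set $T$ of blocks known in advance to belong to the support. Leaving these blocks unpenalised, as in [1, 2], gives the problem
$$\min_z\ \|z_{T^c}\|_{2,p}\quad\text{s.t.}\quad\|y-\Phi z\|_2\le\epsilon .\tag{1}$$
The main theorem of He *et al.* [3, Theorem 2] bounds the error of (1) under a restricted $p$-isometry property ($p$-RIP).

The proof in [3] follows the scheme of Candès, Romberg and Tao [4]. That scheme was carried over to $p<1$ in [5], to the $p$-RIP in [6] and to blocks in [7]. It sorts the error, partitions it into groups of equal size and compares each group with the mean of the preceding one. The group estimates are then added to bound a remainder and its image under $\Phi$. The weighted extension of Zhou and Yu [8] uses the same steps, as does Foucart's compact argument for $p\ge1$ [9, Proposition 4]. Cai and Zhang [10] avoid the partition for the ordinary RIP by using convex combinations of sparse vectors. Their device does not apply directly here, because $v\mapsto\|\Phi v\|_p^p$ is not convex for $p<1$.

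The proof below keeps the sorting but needs neither the partition nor the comparison between groups. Deleting $L$ consecutive sorted blocks has a cost controlled by the first of them. Summed over all starting positions, this estimate telescopes, and it bounds a remainder and its image at once.

The use of optimality and feasibility, and the final elimination, are standard [3–7]. Choosing the cheapest of $L$ offsets is familiar from the shifting strategy of Hochbaum and Maass [11] for approximation algorithms, and a fixed shift of the groups was used in sparse recovery by Cai, Wang and Xu [12]. We have not seen the telescoping form (8) used in a recovery proof.

## 2 Block-sparse recovery with partially known support via a telescoping sum

We first recall the assumption on the measurement matrix.

*Definition 1 ([6, 7]):* The block $p$-RIP constant $\delta_k$ of $\Phi$ is the least $\delta\ge0$ such that
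$$(1-\delta)\|v\|_2^p\le\|\Phi v\|_p^p\le(1+\delta)\|v\|_2^p\tag{2}$$
for every block $k$-sparse $v$.

Three elementary facts for $0<p\le1$ will be used:

- The functions $\|\cdot\|_2^p$, $\|\cdot\|_p^p$ and $\|\cdot\|_{2,p}^p$ satisfy the triangle inequality.
- Hölder's inequality gives $\|w\|_p^p\le k^{1-p/2}\|w\|_2^p$ for $w\in\mathbb R^k$.
- Convexity gives $(u+v)^{1/p}\le2^{1/p-1}(u^{1/p}+v^{1/p})$ for $u,v\ge0$.

*Theorem 2 ([3]):* Let $0<p\le1$, $x\in\mathbb R^N$ and $y=\Phi x+e$ with $\|e\|_2\le\epsilon$. Let $T$ be a set of $s$ blocks, put $r=x-x_T$, and let $r_K$ be a best $K$-block approximation of $r$, where $K\ge1$. Take $b>1$ and $a\ge b^{2/(2-p)}$ with $aK$ an integer, and assume
$$b\delta_{s+(a+1)K}+\delta_{aK}<b-1 .\tag{3}$$
Then every solution $x^*$ of (1) satisfies
$$\|x^*-x\|_2\le C\,\frac{\|r-r_K\|_{2,p}}{K^{1/p-1/2}}+D\epsilon ,\tag{4}$$
and the inequality is strict unless its right-hand side is zero. With $\alpha=1-\delta_{s+(a+1)K}$, $\beta=1+\delta_{aK}$ and $\Delta=b\alpha-\beta$, the constants are
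$$C=\frac{2^{2/p-1}(\alpha^{1/p}+\beta^{1/p})}{\Delta^{1/p}},\qquad D=\frac{2^{1/p}M^{1/p-1/2}(1+b^{1/p})}{\Delta^{1/p}} .\tag{5}$$

*Proof:* Condition (3) says that $\Delta>0$, so $\alpha>0$ as well. Put $h=x^*-x$ and $L=aK$. Write $r_K=x_{T_0}$ with $T_0\subset T^c$ and $|T_0|\le K$. Let $U=(T\cup T_0)^c$, so that $x_U=r-r_K$, and set
$$\eta=M^{1-p/2}(2\epsilon)^p,\qquad \rho=2K^{p/2-1}\|x_U\|_{2,p}^p .$$

(i) Both $x$ and $x^*$ are feasible, so $\|\Phi h\|_2\le2\epsilon$, and Hölder's inequality gives $\|\Phi h\|_p^p\le\eta$. Since $\|x^*_{T^c}\|_{2,p}\le\|x_{T^c}\|_{2,p}$, we also have
$$\begin{aligned}\|h_U\|_{2,p}^p&\le\|x^*_U\|_{2,p}^p+\|x_U\|_{2,p}^p\le\|x_{T_0}\|_{2,p}^p-\|x^*_{T_0}\|_{2,p}^p+2\|x_U\|_{2,p}^p\\&\le\|h_{T_0}\|_{2,p}^p+2\|x_U\|_{2,p}^p\le K^{1-p/2}\big(\|h_{T_0}\|_2^p+\rho\big).\end{aligned}\tag{6}$$

(ii) Number the blocks so that $U=\{1,\dots,n\}$ and $\|h[1]\|_2\ge\dots\ge\|h[n]\|_2$. Let $t_i=h_{\{i,\dots,n\}}$, with $t_i=0$ for $i>n$. The function
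$$f(v)=\max\{\|v\|_2^p,\ \|\Phi v\|_p^p/\beta\}$$
satisfies the triangle inequality, and by (2) it equals $\|v\|_2^p$ when $v$ is block $L$-sparse. The vector $t_i-t_{i+L}$ has at most $L$ non-zero blocks, each of norm at most $\|h[i]\|_2$. Hence
$$f(t_i)-f(t_{i+L})\le\|t_i-t_{i+L}\|_2^p\le L^{p/2}\|h[i]\|_2^p,\qquad 1\le i\le n.\tag{7}$$
Summing over $i$, the left-hand side telescopes:
$$f(t_1)+\dots+f(t_L)\le L^{p/2}\|h_U\|_{2,p}^p .\tag{8}$$

(iii) Choose $t$ among $t_1,\dots,t_L$ with $f(t)$ least, and put $A=\|h-t\|_2^p$ and $B=f(t)$. The vector $h-t$ agrees with $h$ on $T_0$. Thus (8), (6) and $b\le(L/K)^{1-p/2}$ give
$$bB\le A+\rho .\tag{9}$$
Moreover, $h-t$ has fewer than $s+K+L$ non-zero blocks, so (2) gives
$$\alpha A\le\|\Phi h-\Phi t\|_p^p\le\eta+\beta B .\tag{10}$$
Eliminating $B$ or $A$ from (9) and (10) yields $\Delta A\le b\eta+\beta\rho$ and $\Delta B\le\eta+\alpha\rho$. Since $h-t$ and $t$ are orthogonal and $\|t\|_2^p\le B$,
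$$\begin{aligned}\|h\|_2\le\big(A^{2/p}+B^{2/p}\big)^{1/2}&\le\frac{(b\eta+\beta\rho)^{1/p}+(\eta+\alpha\rho)^{1/p}}{\Delta^{1/p}}\\&\le\frac{2^{1/p-1}}{\Delta^{1/p}}\Big[(\alpha^{1/p}+\beta^{1/p})\rho^{1/p}+(1+b^{1/p})\eta^{1/p}\Big].\end{aligned}$$
As $\rho^{1/p}=2^{1/p}K^{1/2-1/p}\|r-r_K\|_{2,p}$ and $\eta^{1/p}=2M^{1/p-1/2}\epsilon$, this is (4). If $\eta+\rho>0$, the second inequality is strict, because $\sqrt{u^2+v^2}<u+v$ for $u,v>0$. □

*Corollary 3:* Under the assumptions of Theorem 2, if $x$ has at most $K$ non-zero blocks outside $T$, then $\|x^*-x\|_2\le D\epsilon$. If also $\epsilon=0$, then $x^*=x$.

*Remark 4:* The constants (5) are those of [3]. The bound is printed there with a strict inequality in all cases, which would read $0<0$ when $\epsilon=0$ and $r=r_K$. Theorem 2 gives exact recovery in that case and the strict bound in every other.

*Remark 5:* The proof does not use the minimality of the constants in Definition 1, so any constants valid in (2) may be taken. Applying the theorem to $c^{-1/p}\Phi$ with $c>0$ and $\epsilon=0$ gives the rescaled exact recovery condition [3, (15)]. The separate question of how many Gaussian measurements ensure that condition [3, Theorem 7] is not treated here.

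## 3 An averaged p-RIP condition for exact recovery

Section 2 used only the smallest term of (8). For exactly block-sparse signals and noiseless data, using all the terms relaxes the hypothesis.

*Theorem 6:* Let $p,s,K,a,b$ be as in Theorem 2 and put $L=aK$. In place of (3), assume
$$b\bar\delta+\delta_L<b-1,\qquad\text{where}\quad\bar\delta=\frac1L\sum_{j=0}^{L-1}\delta_{s+K+j}.\tag{11}$$
If $|T|=s$ and $x$ has at most $K$ non-zero blocks outside $T$, then $x$ is the unique solution of (1) with $y=\Phi x$ and $\epsilon=0$.

*Proof:* Let $x^*$ be any feasible point with $\|x^*_{T^c}\|_{2,p}\le\|x_{T^c}\|_{2,p}$, and keep the notation of the previous proof. Steps (i) and (ii) did not use (3), so (6) and (8) hold, now with $\rho=0$ and $\Phi h=0$. The vector $h-t_i$ has at most $s+K+i-1$ non-zero blocks and agrees with $h$ on $U^c$. Hence
$$(1-\delta_{s+K+i-1})\|h_{U^c}\|_2^p\le\|\Phi(h-t_i)\|_p^p=\|\Phi t_i\|_p^p\le\beta f(t_i),$$
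where the first inequality is trivial if its coefficient is negative. Averaging over $1\le i\le L$ and applying (8) and (6), we obtain
$$(1-\bar\delta)\|h_{U^c}\|_2^p\le\beta L^{p/2-1}\|h_U\|_{2,p}^p\le\frac\beta b\|h_{U^c}\|_2^p .$$
By (11), $1-\bar\delta>\beta/b$, so $h_{U^c}=0$. Then (6) gives $h_U=0$. □

*Remark 7:* Since $\delta_k$ is non-decreasing in $k$, condition (3) implies (11). In fact, $\bar\delta<\delta_{s+(a+1)K}$ unless $\delta_{s+K}=\delta_{s+(a+1)K}$.

## 4 Conclusion

Under the block $p$-RIP condition (3), the error bound of [3] follows with its original constants from the standard optimality estimate and the telescoping inequality (8). That inequality takes the place of the partition into groups, the comparison of neighbouring groups and the separate estimates of the remainder and its image. For noiseless measurements of signals with at most $K$ non-zero blocks outside the known set, it also gives exact recovery under the averaged condition (11).
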